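# A short proof of the error bound for the thresholded independence rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bak, Fenger-Grøn and Jensen (2012) bounded the classification error of the thresholded independence rule for two normal populations in high dimension. We derive their theorem from one union bound and two coordinatewise inequalities. The argument makes no use of their conditions on the mean values, so the bound holds uniformly over all mean vectors.

## 1 Introduction

A classifier for gene expression data typically has to be trained on far fewer samples than there are variables. In this regime Bickel and Levina (2004) showed that Fisher's rule can degenerate to guessing, while the independence rule, which ignores correlations, retains a useful error bound under restrictions on the means. The independence rule suffers in turn from the accumulated noise in the estimated means. Fan and Fan (2008) quantified this effect and proposed keeping only the variables with a large $t$-statistic. Thresholded rules have also been analysed by Shao et al. (2011) and, for unbalanced groups, by Mojiri et al. (2022), in both cases under sparsity conditions.

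Bak, Fenger-Grøn and Jensen (2012), referred to below as BFJ, proved an error bound for the thresholded independence rule with correlated variables and unknown variances. They estimate the total noise and the total signal in the selected variables separately. To compare the two totals they impose one of two conditions on the number of mean differences of a given size.

In this note the comparison is made before summing. With high probability every estimation error is a small fraction of the threshold, whereas a selected variable has, by definition, an observed difference above the threshold. Each selected variable thus has a small *relative* error, and the number of selected variables plays no role. Replacing Gaussian noise by uniformly bounded noise is a standard device in the theory of thresholding, see Donoho (1995) and Bickel and Levina (2008). What we add is the observation that, combined with this termwise comparison, it yields the whole theorem of BFJ.

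We state the result in section 2, prove it in section 3 and compare the two proofs in section 4. The three textbook inequalities that we need are proved in an appendix.

## 2 Notation and main result

We follow the notation of BFJ. The training data are independent vectors $x_{ij}\sim N_p(\mu_i,\Sigma)$, $j=1,\dots,n_i$, from groups $i=0,1$, and $\theta=(\mu_0,\mu_1,\Sigma)$. The variances are $\sigma_k^2>0$, the correlation matrix is $\Sigma_0$, and $\delta_k=(\mu_{1k}-\mu_{0k})/\sigma_k$. Put
$$
n=n_0+n_1-2,\qquad m=\frac{n_0n_1}{n_0+n_1}.
$$
Let $\bar x_0,\bar x_1$ be the group averages, let $d=\bar x_1-\bar x_0$, and let $s_k^2\sim\sigma_k^2\chi^2(n)/n$ be the pooled variance estimates. We write $|\cdot|$ for the Euclidean norm, and $\phi$ and $\overline\Phi$ for the standard normal density and upper tail.

Given a threshold $\alpha=\alpha_n>0$, variable $k$ is *selected* if $t_k=\sqrt m\,d_k/s_k$ satisfies $|t_k|>\sqrt m\,\alpha$, that is, if $|d_k|>\alpha s_k$. The thresholded independence rule is
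$$
\xi(x)=1\Big(a^{\mathrm T}\big(x-\tfrac12(\bar x_0+\bar x_1)\big)>0\Big),\qquad a_k=\frac{d_k}{s_k^2}\,1(|d_k|>\alpha s_k). \tag{2.1}
$$
Its error on a new, independent observation $x$ from group 0 is $W(\xi,\theta)=P_\theta(\xi(x)=1\mid\{x_{ij}\})$. For a constant $c_2$ define
$$
\Theta^*=\{\theta:\lambda_{\max}(\Sigma_0)\le c_2\},\qquad 
R=\frac{1}{2\sqrt{c_2}}\sqrt{\sum_{k:|\delta_k|>2\alpha}\delta_k^2}. \tag{2.2}
$$

**Theorem 1.** *Let $n$ and $p$ tend to infinity with*
$$
\frac{n}{\log p}\to\infty\qquad\text{and}\qquad\frac{m\alpha^2}{\log p}\to\infty. \tag{2.3}
$$
*Then for every $\eta>0$,*
$$
\sup_{\theta\in\Theta^*}P_\theta\big(W(\xi,\theta)-\overline\Phi(R)>\eta\big)\to0.
$$

**Remark 1.** This contains Theorem 1 of BFJ. Their conclusion is the same, with the supremum taken over the subset of $\Theta^*$ on which the variances lie between two positive constants and one of the following conditions holds:
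$$
\begin{aligned}
B_1:&\quad \#\{k:|\delta_k|\ge\alpha/2\}\le b_nn\quad\text{and}\quad\max\nolimits_k|\delta_k|>c_0,\\
B_2:&\quad \#\{k:\alpha/2\le|\delta_k|\le2\alpha\}\le c_1K_n\quad\text{and}\quad K_n=\#\{k:|\delta_k|>2\alpha\}\ge1.
\end{aligned}
$$
Here $c_0,c_1$ are constants and $b_n\to0$. They assume that $\tau_n=\log(p)/n\to0$, that $\kappa_1\le n_0/n_1\le\kappa_2$ and that $\alpha\ge c_\alpha\tau_n^{1/2-\gamma}$, where $\kappa_1,\kappa_2,c_\alpha>0$ and $0<\gamma<\frac12$. These assumptions imply (2.3), since $n/m\le 2+n_0/n_1+n_1/n_0$ gives
$$
\frac{m\alpha^2}{\log p}=\frac mn\,\frac{\alpha^2}{\tau_n}\ge\frac{c_\alpha^2\,\tau_n^{-2\gamma}}{2+\kappa_2+1/\kappa_1}\to\infty.
$$

## 3 Proof

Dividing the $k$th variable by $\sigma_k$ changes neither the decisions of the rule nor $\delta$ and $\Sigma_0$. We therefore assume from now on that all $\sigma_k=1$, so that $\Sigma=\Sigma_0$ and $\delta=\mu_1-\mu_0$. The following lemma concerns a fixed set of training data.

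**Lemma 2.** *Let $\theta\in\Theta^*$ and $0<\epsilon\le\frac14$. If*
$$
|\bar x_{ik}-\mu_{ik}|\le\frac{\epsilon\alpha}{4}\quad\text{and}\quad|s_k^2-1|\le\epsilon\qquad\text{for all }i\text{ and }k, \tag{3.1}
$$
*then $W(\xi,\theta)\le\overline\Phi\big((1-\epsilon)^4R\big)$.*

*Proof.* Put $h=d+2(\bar x_0-\mu_0)$, so that $\xi(x)=1$ exactly when $a^{\mathrm T}(x-\mu_0)>\frac12a^{\mathrm T}h$. By (3.1), both $|h_k-d_k|$ and $|d_k-\delta_k|$ are at most $\epsilon\alpha/2$, and $\frac12\le s_k\le\frac32$.

If $k$ is selected, then $|d_k|>\alpha/2$. Hence $|h_k-d_k|\le\epsilon|d_k|$ and
$$
a_kh_k\ge(1-\epsilon)\frac{d_k^2}{s_k^2}=(1-\epsilon)s_k^2a_k^2\ge(1-\epsilon)^2a_k^2. \tag{3.2}
$$
All other $a_k$ vanish, so $a^{\mathrm T}h\ge(1-\epsilon)^2|a|^2$.

If $|\delta_k|>2\alpha$, then $|d_k|\ge(1-\epsilon)|\delta_k|>\frac32\alpha\ge\alpha s_k$. Hence $k$ is selected and
$$
|a_k|\ge\frac{1-\epsilon}{1+\epsilon}\,|\delta_k|\ge(1-\epsilon)^2|\delta_k|. \tag{3.3}
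$$
Squaring and summing gives $|a|\ge2\sqrt{c_2}\,(1-\epsilon)^2R$.

For $x$ from group 0, the variable $a^{\mathrm T}(x-\mu_0)$ is normal with mean zero and standard deviation $v=(a^{\mathrm T}\Sigma a)^{1/2}\le\sqrt{c_2}\,|a|$. If $v=0$, then $W(\xi,\theta)=0$ because $a^{\mathrm T}h\ge0$. Otherwise
$$
W(\xi,\theta)=\overline\Phi\Big(\frac{a^{\mathrm T}h}{2v}\Big)\le\overline\Phi\Big(\frac{(1-\epsilon)^2|a|}{2\sqrt{c_2}}\Big)\le\overline\Phi\big((1-\epsilon)^4R\big).\qquad\square
$$

*Proof of Theorem 1.* Fix $\epsilon\in(0,\frac14]$ so small that $(1-\epsilon)^{-4}-1\le\eta$. By Lemma 2 and Lemma 3(iii), condition (3.1) implies $W(\xi,\theta)\le\overline\Phi(R)+\eta$.

Each $\bar x_{ik}-\mu_{ik}$ is normal with mean zero and variance $1/n_i\le1/m$, and each $s_k^2$ is distributed as $\chi^2(n)/n$. A union bound over the $3p$ conditions in (3.1), using Lemma 3(i) and (ii), therefore gives
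$$
P_\theta\big(W(\xi,\theta)-\overline\Phi(R)>\eta\big)\le4p\,e^{-m\alpha^2\epsilon^2/32}+2p\,e^{-n\epsilon^2/8}. \tag{3.4}
$$
The right side does not depend on $\theta$, and it tends to zero by (2.3). $\square$

## 4 Discussion

Several ingredients are shared with BFJ: the normal formula for $W$, the eigenvalue bound for $v$, the uniform control of the $s_k^2$ and the continuity estimate for $\overline\Phi$. The fact that all variables well above the threshold are selected also appears there, and for a related rule in Lemma 2 of Shao et al. (2011).

The difference lies in the main step. BFJ use the Cauchy–Schwarz inequality to reduce the effect of the estimated means to the ratio
$$
\sum_{k\text{ selected}}(\bar x_{0k}-\mu_{0k})^2\Big/\sum_{k\text{ selected}}d_k^2 .
$$
They bound the numerator in expectation and the denominator from below. This takes a decomposition of $\bar x_{0k}$ into independent parts, two tail bounds and a truncated second moment bound for noncentral $t$-statistics, and separate calculations for $B_1$ and $B_2$. A further stochastic expansion, again in two cases, relates $\sum d_k^2$ to $\sum\delta_k^2$. Under (3.1), however, each term of the numerator is at most $\epsilon^2/4$ times the corresponding term of the denominator. This is the content of (3.2), while (3.3) replaces the expansion, and none of the steps just listed is needed.

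The shorter argument also gives more. There are no conditions on the means, no bounds on the variances and no assumption on $n_0/n_1$ beyond (2.3). For comparable group sizes, the threshold may exceed $\sqrt{\log(p)/n}$ by a factor that diverges arbitrarily slowly. Finally, (3.4) is an explicit bound valid for every sample size, although we have not tried to optimize its constants.

## Appendix

The following inequalities are standard. We include their proofs to make the note self-contained.

**Lemma 3.** *Let $U\sim N(0,1)$, $V\sim\chi^2(n)/n$ and $y\ge0$.*

*(i) $P(|U|>y)\le2e^{-y^2/2}$.*

*(ii) $P(|V-1|>\epsilon)\le2e^{-n\epsilon^2/8}$ for $0<\epsilon\le1$.*

*(iii) $\overline\Phi(ry)-\overline\Phi(y)\le r^{-1}-1$ for $0<r\le1$.*

*Proof.* (i) Apply Markov's inequality to $e^{\pm yU}$, which has mean $e^{y^2/2}$.

(ii) For $|t|\le\frac14$,
$$
\log Ee^{t(U^2-1)}=-t-\tfrac12\log(1-2t)=\sum_{j\ge2}\frac{(2t)^j}{2j}\le\frac{t^2}{1-2|t|}\le2t^2 .
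$$
Thus $Ee^{tn(V-1)}\le e^{2nt^2}$, and Markov's inequality with $t=\pm\epsilon/4$ bounds each tail by $e^{-n\epsilon^2/8}$.

(iii) The difference equals $\int_{ry}^y\phi(z)\,dz\le(r^{-1}-1)\,ry\,\phi(ry)$, and $z\phi(z)\le\int_0^z\phi(u)\,du\le1$ for $z\ge0$. $\square$

## References

Bak, B. A., M. Fenger-Grøn, and J. L. Jensen (2012). Classification error of the thresholded independence rule. Research Report No. 05, Thiele Centre, Aarhus University. (All comparisons refer to this report. The later version in the *Scandinavian Journal of Statistics* was not consulted.)

Bickel, P. J. and E. Levina (2004). Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli 10*, 989–1010.

Bickel, P. J. and E. Levina (2008). Covariance regularization by thresholding. *The Annals of Statistics 36*, 2577–2604.

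Donoho, D. L. (1995). De-noising by soft-thresholding. *IEEE Transactions on Information Theory 41*, 613–627.

Fan, J. and Y. Fan (2008). High-dimensional classification using features annealed independence rules. *The Annals of Statistics 36*, 2605–2637.

Mojiri, A., A. Khalili, and A. Zeinal Hamadani (2022). New hard-thresholding rules based on data splitting in high-dimensional imbalanced classification. *Electronic Journal of Statistics 16*, 814–861.

Shao, J., Y. Wang, X. Deng, and S. Wang (2011). Sparse linear discriminant analysis by thresholding for high dimensional data. *The Annals of Statistics 39*, 1241–1265.
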